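# Model Profiles of Decision Trees Hold Θ(log n) Bits at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model profile of a dataset counts all decision trees of depth at most $\Delta$ by their accuracy and fairness. We ask how much this table says about the data, and whether it can be published privately. We allow every tree to be misplaced by a fixed resolution $\alpha$, but no tree may be added or lost. A single count can have more than $2^\Delta$ bits. Nevertheless, we prove that only $n^{\Theta(1)}$ profiles over $n$ features can be distinguished at this resolution, uniformly for all $1\le\Delta\le n$. It follows that $\Theta(\log n/\varepsilon)$ records are necessary and sufficient to publish the profile under pure $\varepsilon$-differential privacy, at every depth. In contrast, privately selecting one near-optimal tree needs more than $2^\Delta$ records.

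## 1 Introduction

Explainable AI increasingly asks for evidence about all good models, the *Rashomon set* [14], and not only about one optimum. For decision trees, Arimura [1] introduced *algebraic decision tree counting* (ADTC). His algorithm EMT computes in $O^*(n^{O(\Delta)})$ time a *model behavior tensor*, or *model profile*, which gives the number of trees attaining each combination of metric values. He proposes it as evidence for model selection in sensitive domains.

Such evidence is meant to be shown to others. We therefore ask: *how much information about the data does a profile hold, and how many records are needed to publish it privately?*

Adding noise to the counts does not work, because changing one record can move a constant fraction of the trees to other cells. We instead let each tree move by at most $\alpha$ in every metric. This requirement is still strict. A lone tree on the Pareto front must remain visible. If a cluster of trees is surrounded by a wide empty band, its doubly exponential size must be reported exactly.

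Our contributions, for a fixed resolution and a fixed number of contingency-table metrics, are the following.

- **Polynomially many profiles.** In Sec. 3, we construct a list of $n^{O(1)}$ distributions such that every profile is within $\alpha$ of one of them (Theorem 1). The exponent does not depend on the depth or the data size.
- **Optimal private release.** In Sec. 4, we obtain an $\varepsilon$-differentially private mechanism that needs $O(\log n/\varepsilon)$ records and $O^*(n^{O(\Delta)})$ time (Theorem 2). The order of the sample size is optimal for every $\Delta$ (Theorem 3).
- **Separations.** Selecting a tree is exponentially more expensive than counting all of them. Moreover, some subspaces of the tree space have $2^{\Omega(2^\Delta)}$ distinguishable profiles, so Theorem 1 depends on the structure of the whole space (Sec. 4.3).

### 1.1 Related work

**Leakage from models and metrics.** Interpretable models leak training data [5], and releasing more members of a Rashomon set leaks more [8]. Fairness values of known models can reveal protected attributes [6]. A profile names no model, and we are not aware of earlier bounds on its information content.

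**Private query release.** The mechanism of Blum, Ligett and Roth [3] estimates the metrics of every tree from $O(n2^\Delta\log n/\varepsilon)$ records. Applying the exponential mechanism [12] to all binned tensors needs $O(2^\Delta\log n/\varepsilon)$ records. We remove the dependence on $\Delta$. The exponential mechanism has also been applied to other unlabeled summaries, namely frequency lists [2] and persistence diagrams under the bottleneck distance [9]. Passing from a net to a mechanism, and from a packing to a lower bound [7], is standard. Our contribution is the net.

**Techniques.** The routing argument follows the multicommodity-flow method for Markov chains [13]. The blocks of Lemma 1 resemble the good sets of Malliaris and Shelah [11].

## 2 Preliminaries

### 2.1 Decision trees

Let $n\ge2$ and $1\le\Delta\le n$. A *record* consists of a feature vector in $\{0,1\}^n$ and further attributes, such as a class label and a sensitive attribute. A *dataset* $D$ is a list of $m$ records. The *mass* of $X\subseteq D$ is $\mu(X)=|X|/m$. The mass of a tree node is that of the records reaching it.

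Let $\mathcal M_\Delta$ be the set of trees of depth at most $\Delta$, with leaf labels $\pm1$ and no feature repeated on a path. This is the space over which EMT sums. We have $\log_2|\mathcal M_\Delta|=O(2^\Delta\log n)$.

The number $N_i$ of subtrees allowed at a position of depth $i$ satisfies $N_\Delta=2$ and $N_i=2+(n-i)N_{i+1}^2$. A uniformly random tree can therefore be generated from the root. A node of depth $i$ becomes a leaf with a uniform label with probability $\lambda_i=2/N_i$. Otherwise it tests a uniform unused feature. Note that $\sum_{i<\Delta}\lambda_i\le\frac13+\frac1{19}+\cdots<\frac12$.

A *partial tree* is a top part of a tree in which some positions are left as *holes*. It is *full* if all its labeled leaves have depth $\Delta$. A uniform tree extends a full partial tree $\tau$ with probability

$$\Pr[\tau]=2^{-\#\text{labeled leaves}}\prod_{\text{internal nodes}}\frac{1-\lambda_i}{n-i},\tag{1}$$

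where $i$ is the depth of the node. Given this event, the holes are filled independently, and each filling is as likely as its negation.

### 2.2 Model behavior metrics

We consider $d$ *counting metrics*
$$\sigma_j(t)=\frac1m\sum_{x\in D}\psi_j(x,t(x)),\qquad \psi_j\in\{0,1\}.$$
They include the error rate and the normalized contingency-table entries from which [1] derives the F1-score and the fairness gaps.

We can write $\sigma(t)=z_0+\frac1m\sum_x t(x)w(x)$, where $z_0$ does not depend on $t$ and $w(x)\in[-\frac12,\frac12]^d$. The same formula defines $\sigma(g)\in[0,1]^d$ for any *soft prediction* $g:D\to\{-1,0,1\}$. All norms are maximum norms, and

$$\|\sigma(g)-\sigma(g')\|\le\mu(g\ne g').\tag{2}$$

### 2.3 Our problem: private model profiling

**Definition 1 (Profile and distance).** The *profile* $P_D$ is the distribution of $\sigma(t)$ for uniform $t\in\mathcal M_\Delta$. For $A\subseteq[0,1]^d$, let $A^r$ be the set of points within distance $r$ of a point of $A$. For finitely supported distributions, $\operatorname{dist}(P,P')$ is the least $r$ such that $P(A)\le P'(A^r)$ for all $A$.

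Thus $P_D$ is the counting tensor of [1] divided by $|\mathcal M_\Delta|$, and $\operatorname{dist}$ is the bottleneck, or $\infty$-Wasserstein, metric.

Suppose that $\operatorname{dist}(P,P_D)\le\alpha$, and let $A$ be the region defined by any constraint formula. Then $|\mathcal M_\Delta|\,P(A)$ lies between the true numbers of trees for the region shrunk by $\alpha$ and the region enlarged by $\alpha$. There is no further error in the counts.

**Definition 2 (Net).** An *$\alpha$-net* is a set of distributions that contains, for every dataset $D$ of every size, a member within distance $\alpha$ of $P_D$.

**Definition 3 (Private profiling).** A mechanism is *$\varepsilon$-private* [4] if changing one record changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. The *private profiling* problem is to output, by such a mechanism, a distribution within distance $\alpha$ of $P_D$.

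## 3 A Polynomial Net of Profiles

We move the point $\sigma(t)$ of a random tree, in short steps, to one of constantly many destinations (Sec. 3.2). The distribution of the destinations has an exact description of $O(\log n)$ bits. The traffic through any region is at most $n^{O(1)}$ times the probability near that region, so it can be rounded to $O(\log n)$ bits as well. Sec. 3.3 handles regions of very small probability, and Sec. 3.4 builds the net.

### 3.1 Assumptions and notation

Fix $d$ and $\alpha\in(0,1)$. Hidden constants depend only on these two numbers. Put
$$\rho=1/\lceil13/\alpha\rceil,\qquad k=32d/\rho^2,\qquad\gamma=1/k.$$
Let $G=\{0,\dots,1/\rho\}^d$, and write $[z]=\lfloor z/\rho\rfloor\in G$ for $z\in[0,1]^d$. Chebyshev's inequality and a union bound give the following fact.

> **(C)** If every coordinate of a random point has variance at most $\gamma$, then the point is within $\rho/4$ of its mean with probability at least $1/2$.

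Until Sec. 3.4 we assume $\Delta\ge3k^6$ and fix a dataset $D$.

**Definition 4 (Domination).** A random point $Z$ is *$r$-dominated* if $\Pr[Z\in A]\le n^{O(1)}P_D(A^r)$ for all $A$.

**Lemma 1 (Blocks).** *There are a set $Q$ of at most $k^4$ features and a partition of $D$ into at most $k^4$ blocks with the following properties. Records that agree on $Q$ lie in the same block. In every block, every feature takes one of its two values on mass less than $\gamma^4$.*

*Proof.* Start with one block. While some feature cuts a block into two parts of mass at least $\gamma^4$ each, make the cut and add the feature to $Q$. Every block has mass at least $\gamma^4$, so the process stops with at most $k^4$ blocks. ∎

The blocks of mass greater than $\gamma$ are the *cores* $C_1,\dots,C_s$, where $s<k$. The *prototype* $a_i\in\{0,1\}^n$ is the coordinatewise majority of $C_i$. For every feature $f$,

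$$\mu\{x\in C_i: x_f\ne a_{i,f}\}<\gamma^4.\tag{3}$$

A node is *heavy* if its mass exceeds $\gamma^2$, and *light* otherwise. There are fewer than $k^2$ heavy nodes at each depth, and fewer than $k^2$ heavy leaves. The heavy nodes form a partial tree, the *trunk*, whose holes are light. A tree has trunk $\tau$ exactly when it extends $\tau$.

For uniform $t$, define the *completion* $\bar t$ as follows. Replace every leaf that is heavy, or is reached by a prototype, by a complete subtree down to depth $\Delta$. The new nodes test uniformly random unused features, and the new leaves keep the old label.

**Lemma 2 (Completion).** *We have $\sigma(\bar t)=\sigma(t)$, the trunk of $\bar t$ is full, and $\Pr[\bar t=t']\le n^{O(1)}/|\mathcal M_\Delta|$ for every tree $t'$.*

*Proof.* The first two claims are immediate. The tree $t$ is recovered from $\bar t$ by collapsing fewer than $k^2+k$ nodes, each heavy or on the path of a prototype. There are at most $(k^2+k)\Delta$ candidates for these nodes. Hence each $t'$ arises from only $n^{O(1)}$ trees $t$. ∎

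### 3.2 Routing a random tree

We associate two soft predictions with a tree $t$.

- $H_t$ equals $t$ on the records in heavy leaves, and is $0$ elsewhere.
- $K_t$ equals $t(a_i)$ on the records of $C_i$ that reach the same leaf as $a_i$, for each $i$, and is $0$ elsewhere.

The route goes from $\bar t$ to $H_{\bar t}$, then to $K_{\bar t}$, and then to a destination.

**Erasing light leaves.** Order the light leaves of $t$ from left to right. For $0\le j\le k$, obtain $t^{(j)}$ by predicting $0$ on the longest prefix of total mass at most $j\gamma$. Then $t^{(0)}=t$ on $D$ and $t^{(k)}=H_t$. Consecutive predictions differ on mass at most $2\gamma$.

**Lemma 3.** *For every $j$, the point $\sigma(\bar t^{(j)})$ is $(\rho/4)$-dominated.*

*Proof.* Take a uniform $t$ and resample the labels of the erased leaves. The choice of these leaves does not depend on any label, so the resulting tree $t'$ is uniform. Given $t$, the point $\sigma(t')$ has mean $\sigma(t^{(j)})$ and coordinate variances at most $\gamma^2/4$. By (C),
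$$\Pr[\sigma(t^{(j)})\in A]\le2P_D(A^{\rho/4}).$$
Lemma 2 transfers the bound from $t$ to $\bar t$. ∎

**Erasing small blocks.** A heavy leaf cannot be relabeled in one short step. We first split it by the features in $Q$, and obtain the necessary depth by deleting levels where little happens.

**Lemma 4 (Surgery).** *Let $U$ be a union of blocks that contains all cores. Then $\sigma(H_{\bar t}\mathbf 1_U)$ is $(\rho/2)$-dominated.*

*Proof.* The prediction $H_t$ depends only on the trunk $\tau$, so we write $H_\tau$. Put $\ell=k^4$. For each full trunk $\tau$ we construct a full partial tree $\tau'$.

(1) *Choice of a window.* Consider the $3k^2$ depth ranges $[j,j+\ell)$ with $j=0,\ell,\dots,3k^6-\ell$. Call a record *stray* for a range if it reaches a heavy node at depth $j$ but none at depth $j+\ell$. A record is stray for at most one range, so fewer than $k$ ranges have stray mass above $\gamma$.

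Fewer than $k^2$ heavy nodes have no heavy child, since their record sets are disjoint. Still fewer have two heavy children. We can thus choose a range whose stray mass is at most $\gamma$ and in which every heavy node has exactly one heavy child.

(2) *Construction.* Replace each heavy node at depth $j$ by the part of $\tau$ rooted at its unique heavy descendant at depth $j+\ell$. The heavy leaves now have depth $\Delta-\ell$. Replace each of them by a complete tree of depth $\ell$ that tests all features of $Q$ not yet on its path, padded with other unused features.

The records at a new leaf lie in a single block. If the leaf is empty or its block lies in $U$, give it the label of the old leaf. Otherwise make it a hole. This defines $\tau'$.

(3) *Behavior.* Predict $0$ on the holes of $\tau'$. The resulting soft prediction agrees with $H_\tau\mathbf 1_U$ on all records that are not stray. An old hole now has mass at most $\gamma^2+\gamma$. A new hole lies in a block that is not a core, so it has mass at most $\gamma$.

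For a uniform extension $t$ of $\tau'$, each coordinate of $\sigma(t)$ therefore has variance at most $\gamma/2$. By (C) and (2), with probability at least $1/2$,

$$\|\sigma(t)-\sigma(H_\tau\mathbf 1_U)\|\le\rho/4+\gamma\le\rho/2.\tag{4}$$

(4) *Probability.* We compare $\Pr[\tau']$ with $\Pr[\tau]$ by Eq. (1). The tree $\tau'$ has $O(1)$ nodes at each depth, so its factors $1-\lambda_i$ have product $\Omega(1)$. Its $O(1)$ new nodes cost a factor $n^{-O(1)}$. Deleted nodes cost nothing. The nodes moved upward cost a factor of at least
$$\prod_{i=j+\ell}^{\Delta-1}\Big(\frac{n-i}{n-i+\ell}\Big)^{k^2}\ge n^{-\ell k^2},$$
because the product telescopes. Hence $\Pr[\tau]\le n^{O(1)}\Pr[\tau']$.

(5) *Overlap.* Suppose that $t$ extends $\tau'$. Suppose also that we are told $j$, the at most $k^2\ell$ deleted tests with their directions, and the labels of the heavy leaves of $\tau$. We can then rebuild $\tau$ from the root: copy the tests of $t$, reinsert the deleted paths at depth $j$, and use $D$ to decide which rebuilt nodes are heavy. This advice has $n^{O(1)}$ possible values. So each $t$ extends $\tau'$ for only $n^{O(1)}$ trunks $\tau$.

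Now sum over the full trunks with $\sigma(H_\tau\mathbf 1_U)\in A$. Steps (3)–(5) give
$$\sum_\tau\Pr[\tau]\le n^{O(1)}\sum_\tau\Pr\big[t\text{ extends }\tau',\ \sigma(t)\in A^{\rho/2}\big]\le n^{O(1)}P_D(A^{\rho/2}).$$
Lemma 2 completes the proof. ∎

Let $U_0$ be the union of the cores. For every tree $t$,

$$\mu(H_t\mathbf 1_{U_0}\ne K_t)\le2\gamma.\tag{5}$$

Indeed, within $C_i$ the two predictions can differ in only two ways. First, the leaf of $a_i$ may be light, which affects mass at most $\gamma^2$. Second, records may lie in a heavy leaf that $a_i$ does not reach. All records in such a leaf differ from $a_i$ on one common feature, so by (3) these leaves together affect mass at most $k^2\gamma^4=\gamma^2$. Summing over $i$ gives (5). In particular, $\sigma(K_{\bar t})$ is $\rho$-dominated.

**Shuffling features.** The *type* of a feature $f$ is $(a_{1,f},\dots,a_{s,f})\in\{0,1\}^s$. Let $\pi$ be a uniform type-preserving permutation of the features, and let $\pi t$ be $t$ with its tests renamed. Each prototype takes the same turns and receives the same label in $\pi t$ as in $t$.

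**Lemma 5 (Destinations).** *There is a map $t\mapsto z(t)\in[0,1]^d$ with the following properties.*

1. *For every tree $t$, we have $\Pr_\pi[\|\sigma(K_{\pi t})-z(t)\|\le\rho]\ge1/2$.*
2. *The distribution of $[z(\bar t)]$ belongs to a family $\mathcal F$ of size $n^{O(1)}$. This family depends only on $n,\Delta,d,\alpha$, and can be listed in $n^{O(\Delta)}$ time.*

*Proof.* (1) *Variance.* Let $n_{i,b}(t)$ count the features of type $b$ on the path of $a_i$. Fix $t$ and $i$. The set $S$ of features on the path of $a_i$ in $\pi t$ is a union of independent uniform subsets, one of size $n_{i,b}(t)$ from each type $b$.

For disjoint feature sets $B$ and $B'$,
$$\Pr[S\text{ avoids }B\cup B']\le\Pr[S\text{ avoids }B]\,\Pr[S\text{ avoids }B'].$$
This holds because conditioning on avoiding $B$ leaves uniform subsets of the same sizes in smaller ground sets.

For $x\in C_i$, let $B_x$ be the set of features on which $x$ differs from $a_i$. Let $I_x$ indicate that $S$ avoids $B_x$, that is, that $x$ reaches the leaf of $a_i$. Put $p_f=\Pr[f\in S]$ and $\Lambda_x=\sum_{f\in B_x}p_f$. The inequality above gives $\mathbb E I_x\le e^{-\Lambda_x}$, and
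$$\operatorname{Cov}(I_x,I_y)\le\mathbb E I_x\,\big(\Pr[S\text{ avoids }B_y\setminus B_x]-\mathbb E I_y\big)\le e^{-\Lambda_x}\sum_{f\in B_x\cap B_y}p_f.$$
Sum the last expression over $y\in C_i$ with weight $1/m$. By (3), the result is at most $\gamma^4\Lambda_xe^{-\Lambda_x}\le\gamma^4$.

Hence $\frac1m\sum_{x\in C_i}w'(x)I_x$ has standard deviation at most $\gamma^2/2$ whenever $0\le w'\le\frac12$. Split each coordinate of $w$ into its positive and negative parts. Each coordinate of $\sigma(K_{\pi t})$ is then a constant plus a signed sum of $2s$ such variables, so its standard deviation is at most $\gamma$.

(2) *Classes.* Let $\phi_{i,b}(j)$ be the expected mass of the records of $C_i$ that differ from $a_i$ somewhere on a uniform $j$-subset of type $b$. This function is nondecreasing, with values in $[0,1]$. Put
$$\theta_{i,b}(j)=\lfloor k^22^k\phi_{i,b}(j)\rfloor.$$
The *class* of $t$ consists of the labels $t(a_i)$ and the values $\theta_{i,b}(n_{i,b}(t))$. There are $O(1)$ classes.

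Take two trees of one class. For each $i$, couple their random subsets of each type so that one contains the other. The indicator $I_x$ can differ only if, for some $b$, the larger subset meets $B_x$ and the smaller one does not. For each pair $(i,b)$, this affects expected mass less than $\gamma^22^{-k}$. So the means $\mathbb E_\pi\sigma(K_{\pi t})$ of the two trees differ by at most $\gamma$.

Let $z(t)$ be this mean for a fixed representative of the class of $t$. Property 1 follows from (C).

(3) *Description.* The leaves reached by prototypes are always completed. Therefore the joint distribution of the labels $\bar t(a_i)$ and the counts $n_{i,b}(\bar t)$ depends on $D$ only through the number of features of each type.

The distribution of $[z(\bar t)]$ is thus determined by:

- the number $s$ and the $2^s$ type sizes;
- the $O(1)$ nondecreasing functions $\theta_{i,b}$, each taking $O(1)$ values;
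- a map from the classes to $G$.

There are $n^{O(1)}$ choices in total. For each choice, the distribution is computed by enumerating the $n^{O(\Delta)}$ possible systems of prototype paths in $t$ and $\bar t$. ∎

**Lemma 6 (Routing).** *There is a random sequence $Z_0,\dots,Z_q$ in $[0,1]^d$, with $q\le n+O(1)$, such that:*

1. *$Z_0$ has distribution $P_D$, and the distribution of $[Z_q]$ lies in $\mathcal F$;*
2. *$\|Z_j-Z_{j+1}\|\le\rho$ always holds;*
3. *$Z_0,\dots,Z_{q-1}$ are $\rho$-dominated.*

*Proof.* Begin with the points $\sigma(\bar t^{(j)})$ for $0\le j\le k$. Continue with $\sigma(H_{\bar t}\mathbf 1_U)$, removing the non-core blocks from $U$ one at a time, and then go to $\sigma(K_{\bar t})$. By (2) and (5), each step has length at most $2\gamma$. Lemmas 3 and 4 give domination.

Next draw $\pi$, and choose type-preserving permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_n=\pi$, consecutive ones differing by at most a transposition. Visit the points $\sigma(K_{\pi_j\bar t})$. A transposition exchanges at most one member of the feature set of each prototype path. By (3), each step has length at most $2s\gamma^4\le\rho$.

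The prediction $K_t$ depends only on the labeled prototype paths. Their distribution in $\bar t$ is invariant under type-preserving permutations. So each new point is distributed as $\sigma(K_{\bar t})$ and is $\rho$-dominated.

Finally, go to $z(\bar t)$. For each value of $\bar t$, condition $\pi$ on this last step having length at most $\rho$. By Lemma 5, the conditioning increases probabilities by a factor of at most $2$. It does not change the distribution of $\bar t$. ∎

### 3.3 Regions of small probability

Even the binary exponent of a probability can have about $\Delta$ bits. The next lemma shows that tiny probabilities grow so quickly with the radius that few of these bits matter. Write $B(v,r)$ for the ball of radius $r$ around $v$ in $G$, and let $u_D$ be the distribution of $[\sigma(t)]$ for uniform $t$.

**Lemma 7 (Scales).** *There is a set $V$ of $n^{O(1)}$ numbers, independent of $D$, such that for every $v\in G$ some $c_v\in V$ satisfies*
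$$\tfrac12u_D(B(v,2))\le c_v\le u_D(B(v,3)).$$

*Proof.* Let $A=\{z:[z]\in B(v,2)\}$ and $p=P_D(A)$. If $p=0$, take $c_v=0$. Otherwise, by Lemma 2, some full trunk $\tau$ satisfies $\Pr[\sigma(t)\in A\mid\tau]\ge p\,n^{-O(1)}$. By (1), $\Pr[\tau]\ge(2n)^{-k^2(\Delta+1)}$.

Group the holes of $\tau$ into $k$ batches, each of mass at most $2\gamma$. The extensions of $\tau$ form a product of $k$ finite sets. Let $E$ be the event $\sigma(t)\in A$ in this product. Let $E_j$ consist of the extensions that agree with some member of $E$ outside batch $j$.

The Loomis–Whitney inequality [10] states that $\prod_j\Pr[E_j]\ge\Pr[E]^{k-1}$. So some $E_j$ has probability at least $\Pr[E]^{1-1/k}$. By (2), its members satisfy $\sigma(t)\in A^\rho$.

Put $x=-\log_2p$ and $y=-\log_2u_D(B(v,3))$. We have shown that, for a constant $C\ge1$,
$$y\le\min\{x,\ (1-1/k)x+Cn^2\}.$$
Let $b=\lceil\log_2(8kCn^2)\rceil$. Round $\lceil x\rceil$ down to an integer $x'$ with at most $b$ significant binary digits. If no rounding occurs, then $x'\ge x\ge y$. Otherwise $x\ge2kCn^2$, and $x'\ge(1-\frac1{2k})x\ge y$.

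In both cases $y\le x'\le x+1$, so $c_v=2^{-x'}$ works. Since $x\le\log_2|\mathcal M_\Delta|\le2^{O(n)}$, only $2^b\cdot O(n)$ values of $x'$ are possible. ∎

### 3.4 Putting it together

Regard $G$ as a grid graph with edges directed in the increasing coordinate directions. For a flow $\xi$ on the edges, $\partial\xi(v)$ is the net inflow at $v$. Given numbers $c_v\ge0$, let $c_e=c_v$ when $v$ is the tail of $e$. Put $\eta=1/(2d7^d)$.

**Lemma 8 (Stability).** *Let $u,u'$ be distributions on $G$ that both give probability at least $c_v$ to each ball $B(v,3)$. Suppose that $u-u'=\partial\xi$, where $|\xi(e)|\le2\eta c_e$ for every edge $e$. Then $u$ and $u'$ are within distance $12$ in grid units.*

*Proof.* Let $A\subseteq G$, and let $A_i$ be its neighborhood of radius $i$. Let $b_i$ be the sum of $2\eta c_e$ over the edges with exactly one end in $A_i$. Then $|u(A_i)-u'(A_i)|\le b_i$.

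For $i\ge4$, the radius-$3$ ball around the tail of such an edge lies in $A_{i+4}\setminus A_{i-4}$. Each grid point lies in the balls of at most $d7^d$ edges. Hence both $u$ and $u'$ give this shell probability at least $b_i$.

If $b_4\le b_8$, then
$$u(A)\le u(A_4)\le u'(A_4)+b_8\le u'(A_{12}).$$
Otherwise,
$$u(A)\le u(A_8)-b_4\le u'(A_8)+b_8-b_4\le u'(A_8).\qquad∎$$

**Theorem 1 (Polynomial net).** *Fix $d$ and $\alpha$. For all $n\ge2$ and $1\le\Delta\le n$, the profiles of $\mathcal M_\Delta$ under $d$ counting metrics have an $\alpha$-net of size $n^{O(1)}$. It can be constructed in $n^{O(\Delta)}$ time. The hidden constants depend only on $d$ and $\alpha$.*

*Proof.* We identify $v\in G$ with $\rho v\in[0,1]^d$, so that $\operatorname{dist}(P_D,u_D)\le\rho$. If $\Delta<3k^6$, then $|\mathcal M_\Delta|=n^{O(1)}$. In this case, take all distributions on $G$ whose probabilities are multiples of $1/|\mathcal M_\Delta|$.

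Otherwise, take the sequence of Lemma 6, and let $\omega\in\mathcal F$ be the distribution of $[Z_q]$. For each $j$, send one unit from $[Z_{j+1}]$ to $[Z_j]$ along a shortest grid path. The expected total flow $J$ satisfies $u_D=\omega+\partial J$.

If step $j$ uses an edge $e$ with tail $v$, then $[Z_j]\in B(v,1)$. Domination and Lemma 7 give
$$|J(e)|\le q\,n^{O(1)}u_D(B(v,2))\le n^{O(1)}c_e.$$
Round $J(e)$ to the nearest integer multiple $\tilde J(e)$ of $\eta c_e$. The grid has constant size, so the *signature* $(\omega,c,\tilde J)$ ranges over an explicit set of size $n^{O(1)}$.

Say that a distribution $u$ on $G$ *fits* a signature if

- $u(B(v,3))\ge c_v$ for every $v$, and
- $u=\omega+\partial\xi$ for a flow with $|\xi(e)-\tilde J(e)|\le\eta c_e$ for every $e$.

These conditions form a linear program of constant dimension, with coefficients of $n^{O(\Delta)}$ bits. For every feasible signature, put one solution into the net.

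The distribution $u_D$ fits its own signature. By Lemma 8, it is within $12\rho$ of the chosen solution. So $P_D$ is within $13\rho\le\alpha$ of the net. ∎

## 4 Private Release and Lower Bounds

### 4.1 The mechanism

**Theorem 2 (Private profiling).** *Fix $d$ and $\alpha$. There is a constant $C$ such that, for all $n,\Delta$ and $\varepsilon>0$, some $\varepsilon$-private mechanism outputs a distribution within $\alpha$ of $P_D$ with probability at least $1-\beta$ whenever*
$$m\ge C\,\frac{\log n+\log(1/\beta)}{\varepsilon}.$$
*It runs in $O^*(n^{O(\Delta)})$ time, given exact sampling from an explicit distribution.*

*Proof.* Compute $P_D$ by EMT [1], and construct an $(\alpha/2)$-net $\mathcal N$ by Theorem 1. Following [12], output $P\in\mathcal N$ with probability proportional to
$$\exp\big(-\varepsilon m\operatorname{dist}(P,P_D)/2\big).$$
Each $P$ has constant support size, so its distance from $P_D$ is computed by checking all subsets of its support.

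Changing one record moves every tree by at most $1/m$. Each weight, and hence their sum, changes by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

Some member of $\mathcal N$ is within $\alpha/2$ of $P_D$. The members farther than $\alpha$ therefore have total probability at most $|\mathcal N|e^{-\varepsilon m\alpha/4}\le\beta$. ∎

### 4.2 A matching lower bound

**Theorem 3 (Optimality).** *Let the only metric be the error rate, and let $\alpha<1/6$ and $1\le\Delta\le n$. Every $\alpha$-net has at least $n+1$ members. Every $\varepsilon$-private mechanism that solves private profiling on $m\ge2$ records with probability at least $1/2$ satisfies $m\ge\varepsilon^{-1}\ln\frac{n+1}2$.*

*Proof.* For $0\le j\le n$, let $D_j$ contain $\lfloor m/2\rfloor$ negative copies of $0^n$ and $\lceil m/2\rceil$ positive copies of $1^j0^{n-j}$. Every nonzero error rate is at least $1/3$.

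The probability of zero error is one quarter of the probability that the path of $0^n$ tests one of the first $j$ features. This increases strictly with $j$, since the stumps on feature $j$ are newly included. Hence the $n+1$ profiles are pairwise at distance at least $1/3$, which proves the first claim.

Their sets of correct outputs are disjoint. Applying privacy $m$ times, each of these sets has probability at least $e^{-\varepsilon m}/2$ on input $D_0$. Thus $(n+1)e^{-\varepsilon m}/2\le1$. ∎

### 4.3 Selection and subspaces

ADTC also supports selecting a tree from a cell [1, Sec. 4.2]. A standard argument shows that this operation cannot be made private at a comparable cost.

**Proposition 1 (Selection; folklore).** *Let $m\le2^\Delta$ and $\varepsilon\le1$. For every $\varepsilon$-private mechanism that outputs a tree, some dataset has optimal error $0$, while the output has expected error greater than $1/4$.*

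*Proof.* Take $m$ vectors that are distinct on the first $\Delta$ features, with independent uniform labels. Some tree classifies them perfectly. By privacy, the output predicts each label correctly with probability at most $e/(1+e)<3/4$. ∎

Theorem 1 also does not follow merely from the fact that a profile omits the names of the trees.

**Proposition 2 (Subspaces).** *For $\Delta\ge2$, some subset of $\mathcal M_\Delta$ has $2^{\Omega(2^\Delta)}$ error profiles at pairwise distance at least $1/3$.*

*Proof.* By the Gilbert–Varshamov bound, there are $M=2^{\Omega(2^\Delta)}$ Boolean functions $h_1,\dots,h_M$ of the first $\Delta-1$ features that pairwise differ on at least a third of the inputs.

Each $h_i$ is computed by at least $2^{2^{\Delta-1}}\ge M$ trees, since any set of leaves of its complete tree can be split redundantly on feature $\Delta$. Put exactly $i$ of these trees into the subset. On the truth table of $h_i$, exactly $i$ members have error $0$, and all others have error at least $1/3$. ∎

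## 5 Conclusion

At a fixed resolution, the profile of all decision trees holds $\Theta(\log n)$ bits in the worst case, the same order as the profile of stumps. The sample size needed to publish it under pure differential privacy is $\Theta(\log n/\varepsilon)$ at every depth.

The result is theoretical. The exponent produced by the proof grows at least exponentially in $1/\alpha$, and its true dependence on the resolution remains open. The theorem covers counting metrics over the whole space $\mathcal M_\Delta$. In view of Proposition 2, spaces pruned by size or minimum support need a separate analysis.

## References

1. Arimura, H.: Algebraic model counting for global analysis of optimal decision trees. arXiv:2607.02069 (2026)
2. Blocki, J., Datta, A., Bonneau, J.: Differentially private password frequency lists. In: NDSS (2016)
3. Blum, A., Ligett, K., Roth, A.: A learning theory approach to noninteractive database privacy. J. ACM 60(2) (2013)
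4. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
5. Ferry, J., Aïvodji, U., Gambs, S., Huguet, M.-J., Siala, M.: Probabilistic dataset reconstruction from interpretable models. arXiv:2308.15099 (2023)
6. Hamman, F., Chen, J., Dutta, S.: Can querying for bias leak protected attributes? Achieving privacy with smooth sensitivity. In: FAccT (2023)
7. Hardt, M., Talwar, K.: On the geometry of differential privacy. In: STOC (2010)
8. Hsu, E., Chen, H., Zhong, C., Semenova, L.: The double-edged nature of the Rashomon set for trustworthy machine learning. arXiv:2511.21799 (2025)
9. Kang, T., Kim, S., Sohn, J., Awan, J.: Differentially private topological data analysis. J. Mach. Learn. Res. 25 (2024)
10. Loomis, L.H., Whitney, H.: An inequality related to the isoperimetric inequality. Bull. Amer. Math. Soc. 55, 961–962 (1949)
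11. Malliaris, M., Shelah, S.: Regularity lemmas for stable graphs. Trans. Amer. Math. Soc. 366, 1551–1585 (2014)
12. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS (2007)
13. Sinclair, A.: Improved bounds for mixing rates of Markov chains and multicommodity flow. Combin. Probab. Comput. 1, 351–370 (1992)
14. Xin, R., Zhong, C., Chen, Z., Takagi, T., Seltzer, M., Rudin, C.: Exploring the whole Rashomon set of sparse decision trees. In: NeurIPS (2022)
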